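\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Val}{\mathcal R}

\title{Small-Loss Bounds for Linear Bandits:\\
A Geometric Characterisation and Minimax Rates on \(\ell_p\) Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine on which symmetric convex bodies the regret of adversarial linear
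bandits can be bounded by the cancellation slack \(\Delta\), the total amount by
which the best fixed action misses the per-round minima. For \(1<q\le2\), regret
\(\Delta^{1/q}\) is attainable up to logarithms of the horizon \(T\) if and only
if the Bregman divergence of the support function contracts along segments with
exponent \(q\), again up to logarithms. Smooth bodies of positive curvature admit
the rate \(\sqrt\Delta\). Polytopes and some strongly convex bodies admit no
exponent below one. On the \(\ell_p\) ball in \(\R^d\), with \(2\le p<\infty\) and
\(d\ge2\), the minimax regret is
\[
 \min\Bigl\{\Delta^{1-1/p},\ T^{\frac{p-2}{3p-2}}\Delta^{\frac p{3p-2}},\ \sqrt T\Bigr\}
\]
up to factors polynomial in \(d\) and \(\log T\). If the slack is unknown, an
additive \(T^{(p-1)/(2p-1)}\) is necessary and sufficient, up to the same factors.
The upper bounds hold against adaptive adversaries, and the algorithm never
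estimates the per-round minima.
\end{abstract}

\section{Introduction}

We consider adversarial linear bandits on a symmetric convex body
\(\K\subset\R^d\) with support function \(h\). The learner plays \(x_t\in\K\) and
sees only \(\ip{x_t}{\theta_t}\), where \(h(\theta_t)\le1\). In fixed dimension the
worst-case regret is \(\sqrt T\) up to logarithms, whatever the body. We ask when
\(T\) can be replaced by the \emph{cancellation slack}
\[
 \Delta_T=\sum_{t=1}^Th(\theta_t)-h\Bigl(\sum_{t=1}^T\theta_t\Bigr),
\]
which is the loss of the best fixed action once every loss function is shifted to
have minimum zero.

With full information, \citet{mayo2026a} finds the minimax rate in \(\Delta_T\) on
\(\ell_p\) balls and leaves bandit feedback open. The obstacle identified there is
that the shift \(h(\theta_t)\) is not observed. There is also a statistical
obstacle. Small slack places no restriction on the magnitudes of the losses, so the
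feedback at a good action can fluctuate at constant scale on every round. Actions
that remove this fluctuation have constant cost. A learner aiming at regret
\(\sqrt{\Delta_T}\) can therefore play them on only about \(\sqrt{\Delta_T}\) of
the \(T\) rounds.

Whether so few measurements suffice depends on the body. Write \(D_h\) for the
Bregman divergence of \(h\). Our main result is that regret
\(\Delta^{1/q}\operatorname{polylog}T\) is attainable for all horizons and slack
budgets \(\Delta\ge1\) exactly when
\begin{equation}
 D_h(a+\alpha y,a)\le\operatorname{polylog}(T)\,\alpha^qD_h(y,a)+1/T
 \label{eq:intro}
\end{equation}
for all unit vectors \(a,y\), all \(\alpha\in[0,1]\), and all \(T\). With full
information, every symmetric body admits regret \(O(d+\sqrt{d\Delta_T})\)
\citep[Table~1]{mayo2026a}, so in fixed dimension the geometry affects only the
constant. With bandit feedback it determines the exponent. For example, on
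\(\ell_p\) balls with \(p>2\), the rate \(\Delta^{1-1/p}\) requires dimension of
order \(\Delta\) under full information, but is the bandit rate already in the plane.

\paragraph{Approach.}
By symmetry, half the difference of two actions is an action, and playing it
measures the difference of their losses exactly. The learner works in epochs. In
each epoch it fixes a boundary point and the nested caps around it, and occasionally
plays differences of points in each cap. Inequality \eqref{eq:intro} lets the slack
pay for the variance and the clipping bias of these measurements. The regret in an
epoch then contains a small multiple of the gap between the fixed point and the
epoch's best action. If that gap is large, the best action has moved between
consecutive epochs, and no fixed comparator is good in both. The comparator's
excess loss cancels the extra term.

\paragraph{The cost of not knowing the slack.}
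The learner has a parameter \(N\), which is roughly its number of measurements. On
the Euclidean ball its regret is \(N+\Delta_T/N\) on every sequence, up to factors
polynomial in \(d\) and \(\log T\). We show that this trade-off is unavoidable for
long horizons. In contrast to the full-information case, no single learner is
nearly minimax for all slack budgets. The additive price of adaptation on the
Euclidean ball is \(T^{1/3}\).

\paragraph{Scope and outline.}
The feedback is exact, and the body and horizon are known. We do not optimise the
factors polynomial in \(d\) and \(\log T\), or the running time.
Section~\ref{sec:results} contains the results, and Section~\ref{sec:geometry} the
geometry. Sections~\ref{sec:algorithm} and~\ref{sec:adaptive} give the algorithms
for known and unknown slack, and Section~\ref{sec:lower} gives the lower
construction. Proofs not given there are in the appendices.

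\subsection{Related work}

Table~\ref{tab:rates} lists the rates in fixed dimension.

\begin{table}[ht]
\centering\small
\caption{Regret for \(1\le\Delta\le T\) in fixed dimension, omitting logarithms of
\(T\) in the bandit rows. The profile \(W_q\) is defined in \eqref{eq:profile}, and
\(r=p/(p-1)\).}
\label{tab:rates}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Source & Feedback & Body; knowledge of \(\Delta\) & Regret\\
\midrule
\citet{mayo2026a} & full & symmetric; unknown & \(\sqrt\Delta\)\\
\citet{dani2007} & bandit & any & \(\sqrt T\)\\
\citet{mayo2026b} & bandit & \(B_2^d\); unknown & \(T^{1/3}\) on aligned losses\\
Theorem~\ref{thm:char} & bandit & symmetric; known & \(\Delta^{1/q}\) iff \eqref{eq:intro}\\
Theorem~\ref{thm:lp} & bandit & \(B_p^d\), \(p\ge2\); known & \(W_r(T,\Delta)\), tight\\
Theorems~\ref{thm:upper}, \ref{thm:price} & bandit & \(B_p^d\), \(p\ge2\); unknown
 & \(T^{1/(r+1)}+W_r(T,\Delta)\), tight\\
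\bottomrule
\end{tabular}
\end{table}

The slack is a case of the constraint-aware loss of \citet{gao2026}.
\citet{sakaue2026} obtains minimax bounds in this quantity for convex losses with
subgradient feedback. The idea of contracting \(D_h\) along segments is taken from
\citet{mayo2026a}, who uses it on \(\ell_p\) balls to bound the stability of the
leader and of a radial regulariser. We show that it is the exact condition for the
bandit problem. Related conditions describe Gromov hyperbolic Hilbert geometries
\citep{benoist2003}; we do not use that theory.

The closest bandit result is that of \citet{mayo2026b}, for the Euclidean ball. That
paper proves a high-probability second-order bound and derives slack guarantees from
it. Its algorithm has regret \(\widetilde\Theta(T^{1/3})\) on aligned losses bounded
away from zero, where the slack vanishes. It also shows that a high-confidence
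second-order bound with additive term \(F\) and multiplier \(B\) requires
\(F+B^2+1=\Omega(T^{1/4})\). We show that a slack budget removes the power of \(T\)
altogether, and that without one an additive \(T^{1/3}\) is needed even in
expectation. For unknown slack on the Euclidean ball we claim no improvement in the
upper bound, and Mayo's algorithm is much better in dimension and running time.

First-order bounds for linear bandits \citep{ito2020,lee2020} require nonnegative
losses. Adding one to every loss makes the comparator's loss
\(\Delta_T+\sum_t(1-h(\theta_t))\), which can be of order \(T\) at zero slack. So
can the variation used by \citet{hazan2011}. For multi-armed bandits,
\citet{gerchinovitz2016} show that an arm that is optimal on every round does not
reduce the worst-case regret, so zero slack is of no help there.

Our learner is assembled from known components: barycentric spanners
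\citep{awerbuch2008}, rare importance-weighted queries as in label-efficient
prediction \citep{cesabianchi2005}, online gradient descent \citep{zinkevich2003},
exponential weights for linear bandits \citep{dani2007,bartlett2008}, and a
multi-scale form \citep{bubeck2019,chen2021} of the Prod update
\citep{cesabianchi2007}. Cancelling estimation error with a negative term that
depends on the comparator is also the strategy of \citet{lee2020} and
\citet{mayo2026b}. Here the negative term comes from restarting in each epoch.

\section{Protocol and main results}
\label{sec:results}

\subsection{Protocol and contraction}

Let \(\K=-\K\) be a compact convex subset of \(\R^d\) with nonempty interior, and let
\(h(y)=\max_{x\in\K}\ip xy\). We work with the gains \(y_t=-\theta_t\). On round
\(t\), the adversary uses the past to choose \(y_t\) with \(h(y_t)\le1\). The learner
then draws \(x_t\in\K\) with fresh randomness and observes \(\ip{x_t}{y_t}\). The
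\emph{shifted loss} is
\[
 \ell(x,y)=h(y)-\ip xy\in[0,2h(y)],
\]
and the regret and slack are
\[
 \Reg_T=\max_{u\in\K}\sum_{t\le T}\ip{u-x_t}{y_t},\qquad
 \Delta_T=\min_{u\in\K}\sum_{t\le T}\ell(u,y_t).
\]
The same \(u\) attains both extrema. Let \(\Val_\K(T,\Delta)\) be the minimax value
of \(\E\Reg_T\) over adversaries that ensure \(\Delta_T\le\Delta\) on every path.
The learner may know \(\Delta\).

A \emph{contact pair} \((x,a)\) consists of \(x\in\K\) and \(a\in\R^d\) with
\(\ip xa=h(a)=1\). For such a pair, \(\ell(x,\cdot)\) is the Bregman divergence
\(D_h(\cdot,a)\) with subgradient \(x\). This function is sublinear and vanishes at
\(a\). Hence \(s\mapsto\ell(x,sa+y)\) is nonincreasing, and
\begin{equation}
 \ell(x,a+\alpha y)\le\alpha\,\ell(x,y)\qquad(\alpha\ge0).
 \label{eq:trivial}
\end{equation}
We measure how far the exponent of \(\alpha\) can be raised.

\begin{definition}[Contraction constant]
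For \(1<q\le2\), let \(A_q(T)\) be the least \(A\ge1\) such that
\begin{equation}
 \ell(x,a+\alpha y)\le A\alpha^q\ell(x,y)+1/T
 \label{eq:contraction}
\end{equation}
for all contact pairs \((x,a)\), all \(y\) with \(h(y)\le1\), and all
\(\alpha\in[0,1]\).
\end{definition}

By \eqref{eq:trivial}, \(A_q(T)\le(2T)^{q-1}\). It suffices to check
\eqref{eq:contraction} for \(h(y)=1\), since we may replace \((\alpha,y)\) by
\((\alpha h(y),y/h(y))\).

\paragraph{Standing assumptions and notation.}
Throughout, \(T\ge3\) and \(1<q\le2\). The symbols \(c\), \(C\), \(\lesssim\), and
\(\asymp\) involve positive absolute constants unless a subscript says otherwise.
We write \(\E_t\) for expectation given the past and \(y_t\). Put
\(\Lambda=(2A_q(T)\,d\log T)^{C_q}\), where \(C_q\) is a sufficiently large constant
depending only on \(q\).

\subsection{Regret guarantees}

Define the cost per unit of slack and the regret profile by
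\begin{equation}
\begin{aligned}
 \lambda_q(N)&=\min\bigl\{N^{1-q},\ N^{-1}(T/N)^{2/q-1}\bigr\},\\
 W_q(T,\Delta)&=\min\Bigl\{\Delta^{1/q},\ T^{\frac{2-q}{2+q}}\Delta^{\frac q{2+q}},\ \sqrt T\Bigr\}.
\end{aligned}
\label{eq:profile}
\end{equation}
The first two branches of \(W_q\) solve \(N=\lambda\Delta\) for the two branches of
\(\lambda=\lambda_q(N)\).

\begin{theorem}[Small-loss regret under bandit feedback]\label{thm:upper}
On every symmetric convex body, the following hold against adaptive adversaries.
\begin{enumerate}[label=(\alph*),nosep]
\item For each \(N\ge1\), there is a learner with
\(\E\Reg_T\le\Lambda[N+\lambda_q(N)\,\E\Delta_T]\). Moreover,
\(\Val_\K(T,\Delta)\le\Lambda W_q(T,\Delta)\) for \(\Delta\ge1\).
\item There is a learner, given no information about the slack, with
\[
 \E\Reg_T\le\Lambda\bigl[T^{1/(q+1)}+W_q(T,\E\Delta_T)\bigr].
\]
\end{enumerate}
\end{theorem}

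\subsection{Minimax regret}

Let \(\mathcal C_q(T)=\sup_{\Delta\ge1}\Val_\K(T,\Delta)/\Delta^{1/q}\) be the best
coefficient in a bound with exponent \(1/q\). All our lower bounds use oblivious
adversaries.

\begin{theorem}[Characterisation]\label{thm:char}
For every symmetric convex body,
\[
 \mathcal C_q(T^2)\ge c\,A_q(T)^{1/q}
 \qquad\text{and}\qquad
 \mathcal C_q(T)\le(2A_q(T)\,d\log T)^{C_q}.
\]
In particular, \(\mathcal C_q(T)\) is bounded by a polynomial in \(\log T\) if and
only if \(A_q(T)\) is.
\end{theorem}

The range \(q\le2\) is exhaustive. Indeed, independent uniform signs times a fixed
unit vector, played for \(\lfloor\min\{\Delta,T\}\rfloor\) rounds and followed by
zeros, give
\begin{equation}
 \Val_\K(T,\Delta)\ge c\sqrt{\min\{\Delta,T\}}\qquad(\Delta\ge1).
 \label{eq:signs}
\end{equation}
On the \(\ell_p\) ball \(B_p^d\), all three branches of the profile are attained.

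\begin{theorem}[Minimax regret on \(\ell_p\) balls]\label{thm:lp}
Let \(d\ge2\), \(1<p<\infty\), and \(q=\min\{2,p/(p-1)\}\). For \(1\le\Delta\le T\),
\[
 c\,W_q(T,\Delta)\le\Val_{B_p^d}(T,\Delta)\le(d\log T)^{C_p}\,W_q(T,\Delta).
\]
\end{theorem}

For \(p\le2\) the rate is \(\sqrt\Delta\). For \(p>2\) the branches change at
\(\Delta=T^{p/(2p-1)}\) and \(\Delta=T^{1/2+1/p}\). The last theorem shows that
both the trade-off in Theorem~\ref{thm:upper}(a) and the additive term in
Theorem~\ref{thm:upper}(b) are necessary.

\begin{theorem}[Price of adaptation]\label{thm:price}
Let \(\K=B_p^d\) with \(d\ge2\) and \(2\le p<\infty\). Put \(r=p/(p-1)\), and let
\(N,B\ge1\).
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose a learner has expected regret at most \(N\) on every sequence with zero
slack. Let \(\Delta\le T/N\) and \(S=\min\{\Delta N^{1-r},\sqrt T\}\). If
\(S\ge CN\), then its expected regret is at least \(cS\) on some sequence with
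\(\Delta_T\le\Delta\).
\item If a learner has \(\E\Reg_T\le N+B\Delta_T^{1/r}\) on every sequence, then
\(N\ge(CB)^{-p}\,T^{1/(r+1)}\).
\end{enumerate}
\end{theorem}

\section{Contraction and caps}
\label{sec:geometry}

For \(h(a)=1\), the \emph{cap} of depth \(\sigma\) in direction \(a\) is
\(\{x\in\K:\ell(x,a)\le\sigma\}\). Contraction implies that a gain vector varies
little over a shallow cap, unless its shifted loss there is large. Put
\[
 \kappa=(200A_q(T))^{1/(q-1)}.
\]

\begin{lemma}[Oscillation on a cap]\label{lem:cap}
Let \(x,x'\) lie in a common cap of depth \(\sigma\ge1/T\). For every \(y\in\R^d\),
\begin{equation}
 |\ip{x-x'}y|\le\max\bigl\{\kappa\sigma h(y),\
 (\kappa\sigma h(y))^{1-1/q}\ell(x,y)^{1/q}\bigr\}.
 \label{eq:cap}
\end{equation}
Consequently,
\begin{equation}
 \ell(x',y)\le2\ell(x,y)+\kappa\sigma h(y).
 \label{eq:triangle}
\end{equation}
\end{lemma}

We use \eqref{eq:cap} to control the measurements within an epoch, and
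\eqref{eq:triangle} to compare consecutive epochs.

\begin{proposition}[Examples]\label{prop:examples}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item On \(B_p^d\), with \(1<p<\infty\) and \(q=\min\{2,p/(p-1)\}\), we have
\(A_q(T)\le C_p\).
\item If \(\partial\K\) is \(C^2\) with positive Gauss curvature, then
\(A_2(T)\le C_\K\).
\item If \(\partial\K\) contains a segment, then \(A_q(T)\ge c_\K T^{q-1}\) for every \(q\).
\item If \(\K\) is the intersection of the unit discs centred at \((0,\pm1/2)\), then
\(A_q(T)\ge cT^{(q-1)/2}\) for every \(q\).
\end{enumerate}
\end{proposition}

By Theorem~\ref{thm:char}, the bodies in (c) and (d) admit no exponent below one.
The body in (d) is strongly convex, so strong convexity is not sufficient.
Appendix~\ref{app:geometry} proves both results.

\section{Probing caps at every scale}
\label{sec:algorithm}

\subsection{Parameters and algorithm}

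Let \(C_1\) be a large absolute constant, on which no implicit constant depends. Set
\[
 L=\lceil10\log(dT)\rceil,\qquad P=C_1\kappa d^2L,\qquad Q=d^2LP,\qquad
 N_0=(\kappa^3Q)^{1/(q-1)}.
\]
Assume for now that \(N_0\le N\le\sqrt T\), and write \(\lambda=\lambda_q(N)\). Since
\(T/N\ge N\) and \(2/q+q/2\ge2\),
\begin{equation}
 N^{-1}\le N^{-q/2}\le\lambda\le(\kappa^3Q)^{-1}.
 \label{eq:lambda}
\end{equation}
Epoch \(k=0,1,\ldots\) has a target and a probing rate,
\[
 H_k=2^kN/\lambda,\qquad\gamma_k=PN/H_k\le P\lambda.
\]
We omit \(k\) when the epoch is fixed. Sums over \(t\) then run over the rounds of
that epoch played so far, and we write \(G=\sum_ty_t\) and \(m=\sum_th(y_t)\).

A \emph{spanner} of a compact set that spans \(\R^d\) is a \(d\)-tuple of its points
with the largest absolute determinant. By Cramer's rule, every point of the set has
coefficients in \([-1,1]\) in this basis.

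\paragraph{Global probes.}
Fix a spanner \(w_1,\ldots,w_d\) of \(\K\), so that
\(h(y)\le\sum_i|\ip{w_i}y|\le dh(y)\). On each round, each \(w_i\) is played as a
probe with probability \(\gamma\). Define
\[
 \tilde g_{t,i}=\frac{\one\{\text{probe }w_i\}}\gamma\ip{w_i}{y_t},\qquad
 \ip{w_i}{\tilde G}=\sum_t\tilde g_{t,i},\qquad
 \tilde m=\sum_{t,i}|\tilde g_{t,i}|.
\]
The vector \(\tilde G\) estimates \(G\) and decides when the epoch ends.

\paragraph{The first epoch.}
Epoch \(0\) runs the following \emph{global learner}. Let \(\mathcal X\subset\K\) be
a \(1/T\)-net in the norm with unit ball \(\K\), with
\(|\mathcal X|\le(3T)^d\le e^{dL}\). When it does not probe, the learner draws from
the distribution on \(\mathcal X\) given by
\[
 \pi_t(x)\propto\prod_{s<t}\bigl(1-f_s(x)/\beta\bigr)^{-1},\qquad
 f_t(x)=\ip x{\Sigma_t^{-1}x_t}\ip{x_t}{y_t},
\]
where \(\beta=2d/\gamma\) and \(\Sigma_t=\E_t[x_tx_t^\top]\).

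\paragraph{Local probes.}
Each epoch \(k\ge1\) starts from a contact pair \((\bar x,a)=(\bar x_k,a_k)\). Put
\(\sigma_j=2^{1-j}\), and let \(J\) be the largest integer with \(\sigma_J\ge N/H\).
For \(0\le j\le J\), define
\[
 \K_j=\{x\in\K:\ell(x,a)\le\sigma_j\},\qquad
 \tau_j=\sigma_jN,\qquad\beta_j=\tau_j/\gamma=\sigma_jH/P.
\]
Note that \(\K_0=\K\). Let \(v^j_1,\ldots,v^j_d\) be a spanner of
\((\K_j-\bar x)/2\), which is a subset of \(\K\) by symmetry. Each \(x\in\K_j\) has
coordinates \(\xi^j(x)\in[-2,2]^d\) with \(x-\bar x=\sum_i\xi^j_i(x)v^j_i\). Each
\(v^j_i\) is also played as a probe with probability \(\gamma\). Let
\(g^j_{t,i}=\ip{v^j_i}{y_t}\), let \(\bar g^j_{t,i}\) be its projection onto
\([-\tau_j,\tau_j]\), and put
\[
 \hat g^j_{t,i}=\frac{\one\{\text{probe }v^j_i\}}\gamma\,\bar g^j_{t,i},\qquad
 \hat S^j=\sum_t\hat g^j_t\in\R^d.
\]

\paragraph{Learning within the caps.}
For each \(j\), run Euclidean projected gradient ascent on the set \(\xi^j(\K_j)\),
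starting at zero, with gradients \(\hat g^j_t\) and step size \(1/\beta_j\). Let
\(x^j_t\in\K_j\) be the corresponding action, and let
\(f_t(j)=\ip{\xi^j(x^j_t)}{\hat g^j_t}\). At most one probe is played per round, so
\(|f_t(j)|\le2\beta_j\). The scales are combined with the probability vectors
\begin{equation}
 \pi_{\rm init}(j)\propto2^j,\qquad
 \pi_{t+1}(j)=\pi_t(j)\Bigl(1+\frac{f_t(j)}{4\beta_j}\Bigr)e^{-\mu_t/(4\beta_j)},
 \label{eq:prod}
\end{equation}
where \(\mu_t\) is the unique real number that makes the weights sum to one.

\begin{algo}[Probing caps, with parameter \(N\)]\label{alg:main}
For \(k=0,1,\ldots\), start afresh and do the following.
\begin{enumerate}[nosep]
\item On each round, play each probe of the epoch with probability \(\gamma_k\). With
the remaining probability, play a draw from \(\pi_t\) if \(k=0\), and play
\(z_t=\sum_j\pi_t(j)x^j_t\) if \(k\ge1\).
\item If \(H_k<T\), end the epoch as soon as \(h(\tilde G)\ge H_k\). Otherwise
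continue until the horizon.
\item After epoch \(0\), take \(a_1=\tilde G/h(\tilde G)\) and complete it to a
contact pair \((\bar x_1,a_1)\).
\item After epoch \(k\ge1\), let \((j,x^+)\) maximise the score
\(\ip{\xi^j(x)}{\hat S^j}-8dL\beta_j\) over \(0\le j\le J\) and \(x\in\K_j\). Scale
\(x^+\) up to a boundary point \(\bar x_{k+1}\), chosen arbitrarily if \(x^+=0\), and
complete it to a contact pair.
\end{enumerate}
\end{algo}

There are at most \(L\) epochs. For \(k\ge1\) we have \(H_k<2T\), so
\begin{equation}
 \sigma_J\ge N/(2T)\ge1/T,\qquad J+2\le L.
 \label{eq:depth}
\end{equation}
An epoch thus has at most \(dL\) probes, of total probability at most
\(dLP\lambda\le1/2\).

\subsection{Regret against the slack}

The analysis has two parts. The first bounds the regret by the amount by which the
measurements exceed their allowances. The second bounds this amount by the slack.
For an epoch, put
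\[
 V^j_i=\frac1{\beta_j}\sum_t(\hat g^j_{t,i})^2,\qquad
 \Omega=\sum_{t,j,i}|g^j_{t,i}|\,\one\{|g^j_{t,i}|>\tau_j\}.
\]
These measure variance and clipping bias, and are absent in epoch \(0\). The
\emph{excess} of the epoch is
\begin{equation}
 X^\circ=\lambda(\tilde m-5dH)_++\sum_{j,i}(V^j_i-3L\beta_j)_++\Omega.
 \label{eq:excess}
\end{equation}
A number \(X\ge0\) is a \emph{certificate} for the epoch if
\begin{equation}
 \tilde m\le6dH+X/\lambda,\qquad
 \sum_iV^j_i\le4dL\beta_j+X\ \text{ for all }j,\qquad\Omega\le X.
 \label{eq:certificate}
\end{equation}
The excess is a certificate. The extra room in \eqref{eq:certificate} is used in
Section~\ref{sec:adaptive}.

Appendix~\ref{app:upper} defines an event \(\mathcal E\) of probability
\(1-O((dT)^{-7})\) and a mean-zero martingale \(Z\) with increments \(O(d^2T)\).
Neither depends on the comparator. The next two propositions hold on
\(\mathcal E\), simultaneously for all times \(n\le T\) and all \(u\in\K\). In them,
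\(k\) ranges over the epochs that meet the first \(n\) rounds, and
\[
 \Delta(u)=\sum_{t\le n}\ell(u,y_t),\qquad D_0=0,\qquad D_k=H_k\,\ell(u,a_k)\quad(k\ge1).
\]

\begin{proposition}[Regret from certificates]\label{prop:certificate}
Let \(X_k\) be certificates at time \(n\), and put \(B=\sum_k(N+X_k)\). Then
\[
 \sum_{t\le n}\ip{u-x_t}{y_t}\le Z_n+CQB,\qquad
 \sum_kD_k\lesssim\kappa\Delta(u)+\kappa^2dB.
\]
\end{proposition}

\begin{proposition}[Excess against the slack]\label{prop:excess}
At time \(n\), \(\ \sum_kX^\circ_k\lesssim LN+dL\kappa^3\lambda\Delta(u)\).
\end{proposition}

When \(N>\sqrt T\), we use the \emph{fallback learner} instead. This is the global
learner with \(\gamma=1/(2d\sqrt T)\), run until the horizon. By
Lemma~\ref{lem:global}, its expected regret is \(O(d^3L\sqrt T)=O(Q\sqrt T)\).

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Suppose \(N_0\le N\le\sqrt T\). Apply both propositions with \(n=T\), with
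\(X_k=X_k^\circ\), and with the best action \(u\). On \(\mathcal E\),
\[
 \Reg_T-Z_T\lesssim Q\,(LN+dL\kappa^3\lambda\Delta_T).
\]
The left side is always \(O(d^2T^2)\), so the complement of \(\mathcal E\)
contributes \(O(1)\) to its expectation. Since \(\E Z_T=0\), the first claim follows.
For general \(N\ge1\), use the parameter \(\max\{N,N_0\}\), and switch to the
fallback learner if this exceeds \(\sqrt T\). As \(\lambda_q\) is decreasing, this
costs at most a factor \(N_0\), which \(\Lambda\) absorbs. For the second claim,
take \(N\) equal to either of the first two branches of \(W_q(T,\Delta)\), or use
the fallback learner.
\end{proof}

\section{An extension for unknown slack}
\label{sec:adaptive}

The learner observes every term of \eqref{eq:excess} except \(\Omega\). Once
\(N\ge T^{1/(q+1)}\), the probes are frequent enough to estimate \(\Omega\) as well.
The learner can then double \(N\) whenever the excess becomes too large.

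\begin{algo}[Doubling on the estimated excess]\label{alg:double}
Start with \(N=N_1=\max\{N_0,T^{1/(q+1)}\}\). While \(N\le\sqrt T\), run
Algorithm~\ref{alg:main} afresh. Let \(\hat\Omega\) be the sum of
\(\gamma^{-1}|g^j_{t,i}|\one\{|g^j_{t,i}|>\tau_j\}\) over the local probes played in
this run. Let \(\hat X\) be \(\sum_kX_k^\circ\) with \(\sum_k\Omega_k\) replaced by
\(\hat\Omega\). As soon as \(\hat X>C_2LN\), where \(C_2\) is a large absolute
constant, stop the run and double \(N\). When \(N>\sqrt T\), use the fallback learner.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Fix a run, and note that \(\lambda T\le N^2\). By the deterministic bound
\eqref{eq:bias} in Appendix~\ref{app:excess}, each increment of \(\hat\Omega\) is at
most
\[
 8\kappa\lambda/\gamma_k\le16\kappa\lambda T/(PN)\le N.
\]
Its conditional mean is the increment of \(\sum_k\Omega_k\). By
Lemma~\ref{lem:conc}(b), except with probability \(2e^{-L}\), we have throughout the run
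\[
 \sum_kX^\circ_k\le2\hat X+2LN,\qquad\hat X\le2\sum_kX^\circ_k+LN.
\]
Work on this event and on \(\mathcal E\).

\emph{Regret of a run.} Just before its last round, \(\sum_kX_k^\circ\lesssim LN\).
One round adds at most \(1/\gamma\le H\) to \(\tilde m\), at most \(\beta_j\) to
\(\sum_iV^j_i\), and at most \(dL\le N\) to \(\Omega\). The excesses before the last
round, each increased by \(N\), are therefore certificates after it. By
Proposition~\ref{prop:certificate}, the regret of the run against every comparator
is at most \(CQLN\) plus the terminal value of its martingale.

\emph{Size of the parameter.} If the run is stopped, Proposition~\ref{prop:excess}
at the overall best action gives \(C_2LN\le C(LN+dL\kappa^3\lambda\Delta_T)\). With
\(C_2=2C\), this yields \(N\le d\kappa^3\lambda_q(N)\Delta_T\). Together with
\(N\le\sqrt T\), it implies \(N\le d\kappa^3W_q(T,\Delta_T)\). Hence the parameters
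used sum to \(O(N_1+d\kappa^3W_q(T,\Delta_T))\).

\emph{Conclusion.} By Lemma~\ref{lem:global}, the fallback learner obeys the same
bound as a run with parameter \(N>\sqrt T\). There are at most \(L\) runs. Their
martingales concatenate to one with mean zero, and the exceptional events contribute
\(O(1)\). Summing and using concavity of \(W_q(T,\cdot)\) completes the proof.
\end{proof}

\section{Lower bounds from rare losses}
\label{sec:lower}

One construction gives the lower bounds in Theorems~\ref{thm:char}--\ref{thm:price}.
The gains have random magnitudes and usually share a direction. On rare rounds the
direction changes, and the frequency of these rounds decides which action is best.
The random magnitudes hide the rare rounds from all inexpensive actions.

Fix a contact pair \((x_0,a)\), a vector \(z\) with \(\ip{x_0}z=0\) and
\(h(z)\le1/8\), and numbers \(0<\alpha\le\nu\le1/16\). Let
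\(\omega(s)=(1-4|s-1/2|)_+\). Under \(\mathbb P_\pm\), draw \(s\) uniformly from
\([0,1]\), draw \(\zeta\in\{0,1\}\) with conditional mean \(4(\nu\pm\alpha)\omega(s)\),
and set
\[
 y=\frac s2\bigl(a+(\zeta-\nu)z\bigr).
\]
Then \(h(y)\le1\). Since \(\E[s\,\omega(s)]=1/8\), we have
\(\E_\pm y=(a\pm\alpha z)/4\). Define
\begin{gather*}
 R_\pm(x)=\ell(x,a\pm\alpha z),\qquad\Gamma=R_+(x_0)+R_-(x_0),\\
 \Upsilon=\ell(x_0,a-\nu z)+\nu\,\ell(x_0,a+z).
\end{gather*}
Playing \(x\) costs \(R_\pm(x)/4\) in expectation, relative to the best action for the
mean. Since \(h(a\pm\alpha z)\ge\ip{x_0}{a\pm\alpha z}=1\),
\begin{equation}
 R_+(x)+R_-(x)=\Gamma+2\ell(x,a),\qquad\alpha|\ip xz|\le R_+(x)+R_-(x).
 \label{eq:gap}
\end{equation}
Let \(I(x)\) be the Kullback--Leibler divergence of the law of \(\ip xy\) under
\(\mathbb P_-\) relative to its law under \(\mathbb P_+\).

\begin{lemma}[Slack and information per round]\label{lem:info}
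We have \(\E_\pm\ell(x_0,y)\le\Upsilon\le1/64\). For every \(x\in\K\),
\[
 I(x)\lesssim\alpha^2\ip xz^2+\frac{\alpha^2}\nu\one\{\ell(x,a)>1/4\}.
\]
\end{lemma}

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Let \(M>0\) satisfy \(I(x)\le[R_+(x)+R_-(x)]/M\) for all \(x\in\K\). For \(\Delta\ge4\),
\[
 \Val_\K(T,\Delta)\gtrsim\min\{M,\ \Gamma T,\ \Gamma\Delta/\Upsilon\}.
\]
\end{lemma}

When \(\nu=\alpha\), Lemma~\ref{lem:info} and \eqref{eq:gap} allow \(M=c/\alpha\) on
every body. A violation of \eqref{eq:contraction} makes \(\Gamma/\Upsilon\) large
compared with \(\alpha^{q-1}\), and this gives Theorem~\ref{thm:char}. The middle
branch in Theorem~\ref{thm:lp} uses \(\nu>\alpha\). For Theorem~\ref{thm:price}, we
use the fact that \(\mathbb P_-\) produces zero slack when \(\nu=\alpha\). The
details are in Appendix~\ref{app:lower}.

\section{Discussion}

Contraction of the support function along segments characterises the attainable
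small-loss exponents for linear bandits on symmetric bodies. On \(\ell_p\) balls we
have also found the joint dependence on horizon and slack, and the cost of not
knowing the slack. For the bandit question raised by \citet{mayo2026a}, this shows
that the shift need not be estimated, but that the full-information rates do not
carry over unchanged.

Our bounds match only up to factors polynomial in \(d\) and \(\log T\), with a degree
that grows as \(q\downarrow1\). The sharp dependence on dimension is open. The
global learner enumerates a net, so the algorithm as stated takes time exponential
in \(d\). The analysis uses exact feedback, and it uses symmetry to play differences
of actions. We have not determined the joint dependence on \(T\) and \(\Delta\) for
general bodies.

\section*{AI disclosure}
This paper, including its proofs, was written by an AI system (Claude). The proofs
have not been checked by a human or by a proof assistant.

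\appendix

\section{Geometry}
\label{app:geometry}

\subsection{Oscillation on a cap}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Let \(a\) be the direction of the cap. By homogeneity, assume \(h(y)=1\). It suffices
to prove \eqref{eq:cap} when \(x\) has the smaller shifted loss. Write
\(\ell(x,y)=l\) and \(\ell(x',y)=l+g\). We may assume \(g>10\sigma\), since otherwise
\(g\le\kappa\sigma\).

\emph{An intermediate contact pair.} Put \(b=1-l-g/2\) and
\(\psi(t)=h(a+ty)-tb\). Testing \(h\) against \(x\) and \(x'\) gives
\[
 \psi(t)\ge1-\sigma+|t|g/2,\qquad\psi(0)=1.
\]
Thus the convex function \(\psi\) has a minimiser \(t_0\), with \(\psi(t_0)\le1\) and
\(|t_0|\le2\sigma/g<1/5\). Put \(a'=a+t_0y\), so that \(4/5\le h(a')\le6/5\). Since
\(0\in\partial\psi(t_0)\), some \(x''\in\partial h(a')\) has \(\ip{x''}y=b\). Then
\((x'',a'/h(a'))\) is a contact pair and \(\ell(x'',y)=l+g/2\).

\emph{Contraction at this pair.} Take \(t=8\sigma/g<4/5\). On the one hand,
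\[
 \ell(x'',a'+ty)=\psi(t_0+t)-\psi(t_0)\ge-\sigma+(t-|t_0|)g/2\ge2\sigma.
\]
On the other hand, \eqref{eq:contraction} with \(\alpha=t/h(a')\le1\) and
\(1/T\le\sigma\) gives
\[
 \ell(x'',a'+ty)\le\tfrac54A_q(T)\,t^q(l+g)+\tfrac65\sigma.
\]
Since \(8^q\le64\), the two bounds imply
\[
 g^q\le100A_q(T)\,\sigma^{q-1}(l+g)\le(\kappa\sigma)^{q-1}\max\{l,g\},
\]
which proves \eqref{eq:cap}. The right side of \eqref{eq:cap} is at most
\(\kappa\sigma h(y)+\ell(x,y)\), which gives \eqref{eq:triangle}.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{(a)} We follow the normalisation argument that \citet{mayo2026a} uses for
\(p\ge2\). Let \(r=p/(p-1)\) and \(\varphi(s)=|s|^r/r\). For \(w\ne0\),
\[
 D_\varphi(s+w,s)=(r-1)w^2\int_0^1(1-v)|s+vw|^{r-2}\,dv
 \ \asymp_p\ w^2(|s|+|w|)^{r-2},
\]
because the integral is positive, continuous, and homogeneous of degree \(r-2\) in
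\((s,w)\ne0\). Hence \(D_\varphi(s+tw,s)\le C_pt^qD_\varphi(s+w,s)\) for
\(t\in[0,1]\). Summing over coordinates gives the same inequality for
\(\Phi=h^r/r\). For a contact pair, \(x=\nabla\Phi(a)\), so
\[
 D_\Phi(b,a)=\frac{h(b)^r-1}r+1-\ip xb\ge\ell(x,b),
\]
with equality when \(h(b)=1\). For \(h(y)=1\) and \(t=\alpha/(1+\alpha)\),
\[
 \ell(x,a+\alpha y)\le(1+\alpha)D_\Phi(a+t(y-a),a)\le2C_p\alpha^q\ell(x,y).
\]

\emph{(b)} Here \(h\) is \(C^2\) away from zero, and its Hessian at \(a\) has kernel
\(\R a\). Moreover, \(\ell(x,\cdot)\) vanishes only on the ray \(\R_+a\). Taylor's
theorem and compactness give \(\ell(x,b)\asymp_\K\operatorname{dist}(b,\R_+a)^2\),
uniformly over contact pairs and \(1/2\le h(b)\le3/2\). Since
\(\operatorname{dist}(a+\alpha y,\R_+a)\le\alpha\operatorname{dist}(y,\R_+a)\), the
claim follows for \(h(y)=1\) and \(\alpha\le1/2\). For \(\alpha>1/2\), use
\eqref{eq:trivial}.

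\emph{(c)} There are contact pairs \((x,a)\) and \((x',a)\) with \(x\ne x'\). Choose
a unit \(y\) with \(g=\ip{x'-x}y>0\). Then \(\ell(x,a+\alpha y)\ge\alpha g\). For
large \(T\), taking \(\alpha=2/(gT)\) in \eqref{eq:contraction} gives
\(1/T\le2A_q(T)(2/(gT))^q\).

\emph{(d)} Write \(e(t)=(\cos t,\sin t)\). The upper boundary consists of the points
\(e(t)-(0,1/2)\) with \(\pi/6\le t\le5\pi/6\). For small \(\eta>0\), let \(x\) be the
point with \(t=\pi/6+\eta\), whose normal is \(e(\pi/6+\eta)\). Then
\[
 \ell(x,e(0))=\cos\tfrac\pi6-\cos(\tfrac\pi6+\eta)\le\eta,\qquad
 \ell(x,e(\pi/6))=1-\cos\eta.
\]
The vector \(e(\pi/6+\eta)+2\sin\eta\,e(0)\) is a multiple of \(e(\pi/6)\) of length
\(\asymp1\). After normalising by \(h\), inequality \eqref{eq:contraction} gives
\(\eta^2\lesssim A_q(T)\eta^{q+1}+1/T\). Take \(\eta=C/\sqrt T\) with \(C\) large.
In (c) and (d), bounded \(T\) is covered by \(A_q(T)\ge1\).
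\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}
\label{app:upper}

On each round we define a number \(\rho_t\), the gain credited to the learner by its
estimates. For the global learner and for the later epochs, respectively,
\[
 \rho_t=\sum_x\pi_t(x)\Bigl(f_t(x)+\frac{2f_t(x)^2}\beta\Bigr),\qquad
 \rho_t=\ip{\bar x}{y_t}+\sum_j\pi_t(j)f_t(j).
\]
Put \(U_t=\rho_t-\ip{x_t}{y_t}\), and let \(Z\) be the martingale with increments
\(U_t-\E_tU_t\). These are \(O(d^2T)\), by \(|f_t(j)|\le2\beta_0\le T\) and the bound
\(|f_t(x)|\le d/\gamma\) below. Write \(Z^{(k)}\) for the increment of \(Z\) over
epoch \(k\). The regret of that epoch against \(v\in\K\) is
\begin{equation}
 \Reg^{(k)}(v)=\Bigl(\ip vG-\sum_t\rho_t\Bigr)+\sum_t\E_tU_t+Z^{(k)}.
 \label{eq:decomposition}
\end{equation}

\subsection{Concentration and the component learners}

\begin{lemma}[Concentration]\label{lem:conc}
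Let \(\chi_t\) be adapted, with \(|\chi_t|\le M\) and conditional means \(\bar\chi_t\).
Each of the following holds for all partial sums simultaneously, with probability at
least \(1-2e^{-L}\).
\begin{enumerate}[label=(\alph*),nosep]
\item For fixed \(0<\eta\le1/(2M)\),
\(\ |\sum_t(\chi_t-\bar\chi_t)|\le L/\eta+\eta\sum_t\chi_t^2\).
\item If \(\chi_t\ge0\), then \(\sum_t\chi_t\le2\sum_t\bar\chi_t+ML\) and
\(\sum_t\bar\chi_t\le2\sum_t\chi_t+2ML\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Ville's inequality to the nonnegative supermartingales
\(\prod_t(1\pm\eta\chi_t)e^{\mp\eta\bar\chi_t}\), and use \(\log(1+s)\ge s-s^2\) for
\(|s|\le1/2\). For (b), apply it to \(\exp\sum_t(\chi_t-2\bar\chi_t)/M\) and
\(\exp\sum_t(\bar\chi_t/2-\chi_t)/M\). These are supermartingales because
\(e^s\le1+2s\) and \(e^{-s}\le1-s/2\) on \([0,1]\).
\end{proof}

\begin{lemma}[The global learner]\label{lem:global}
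Let \(0<\gamma\le1/(2d)\). With probability at least \(1-e^{-L}\), at all times up to
\(T\) and for all \(v\in\K\), the global learner satisfies
\[
 \Reg^{(0)}(v)\le Z^{(0)}+1+6d^2L/\gamma+4d\gamma m.
\]
\end{lemma}

\begin{proof}
Since \(\Sigma_t\succeq\gamma\sum_iw_iw_i^\top\), the spanner property gives
\(\ip x{\Sigma_t^{-1}x}\le d/\gamma\) on \(\K\). Hence
\(|f_t(x)|\le d/\gamma=\beta/2\). Also \(\E_tf_t(x)=\ip x{y_t}\), and
\[
 \E_t\sum_x\pi_t(x)f_t(x)^2
 \le h(y_t)^2\operatorname{tr}\Bigl(\Sigma_t^{-1}\sum_x\pi_t(x)xx^\top\Bigr)
 \le2d\,h(y_t).
\]
The probes have total probability \(d\gamma\), so
\(\E_tU_t\le2d\gamma h(y_t)+2\gamma h(y_t)\le4d\gamma h(y_t)\).

Let \(F(x)=\prod_t(1-f_t(x)/\beta)^{-1}\). Since \((1-s)^{-1}\le1+s+2s^2\) for
\(|s|\le1/2\),
\[
 \log\sum_xF(x)\le dL+\sum_t\rho_t/\beta.
\]
For each \(x\in\mathcal X\), the process \(e^{\ip xG/\beta}/F(x)\) is a nonnegative
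supermartingale. With probability at least \(1-e^{-L}\), none of these processes
ever exceeds \(e^{dL+L}\). Then \(\ip xG-\sum_t\rho_t\le3dL\beta\) on \(\mathcal X\).
Passing from the net to \(\K\) costs at most \(h(G)/T\le1\). Now use
\eqref{eq:decomposition}.
\end{proof}

\begin{lemma}[Learning at scale \(j\)]\label{lem:local}
In an epoch \(k\ge1\), for every \(j\) and \(v\in\K_j\),
\[
 \ip{\xi^j(v)}{\hat S^j}-\sum_t\ip{\pi_t}{f_t}\le10dL\beta_j+2\sum_iV^j_i.
\]
\end{lemma}

\begin{proof}
The standard bound for projected gradient ascent, with \(\|\xi^j(v)\|_2^2\le4d\), is
\[
 \ip{\xi^j(v)}{\hat S^j}-\sum_tf_t(j)\le2d\beta_j+\tfrac12\sum_iV^j_i.
\]
For the weights, put \(b_j=4\beta_j\). By \(e^s\ge1+s\) and \eqref{eq:prod},
\[
 \mu_t+\sum_jb_j\pi_{t+1}(j)\le\sum_jb_j\pi_{t+1}(j)e^{\mu_t/b_j}
 =\sum_jb_j\pi_t(j)+\ip{\pi_t}{f_t}.
\]
Since \(b_j\) is proportional to \(2^{-j}\), we have
\(\sum_jb_j\pi_{\rm init}(j)\le(J+1)b_J\). Summing over \(t\) gives
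\(\sum_t\mu_t\le Lb_J+\sum_t\ip{\pi_t}{f_t}\). The final weight of \(j\) is at most
one and its initial weight is at least \(e^{-L}\), so
\[
 \sum_tf_t(j)-\sum_t\frac{f_t(j)^2}{b_j}
 \le b_j\sum_t\log\Bigl(1+\frac{f_t(j)}{b_j}\Bigr)\le Lb_j+\sum_t\mu_t.
\]
Finally, \(\hat g^j_t\) has at most one nonzero coordinate, so
\(\sum_tf_t(j)^2/b_j\le\sum_iV^j_i\). Combine these bounds and use \(b_J\le b_j\).
\end{proof}

\subsection{The good event}

Condition on the start of an epoch. Apply Lemma~\ref{lem:conc}(a) to each
\(\tilde g_{t,i}\) with each \(\eta\in\{2^{-1}\gamma,\ldots,2^{-L}\gamma\}\), and to
each \(\hat g^j_{t,i}\) with \(\eta=1/(2\beta_j)\). Apply Lemma~\ref{lem:conc}(b) to
\(\sum_i|\tilde g_{t,i}|\) with \(M=1/\gamma\), and to each
\((\hat g^j_{t,i})^2/\beta_j\) with \(M=\beta_j\). Let \(\mathcal E\) be the event that
all these conclusions hold in all epochs, together with that of
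Lemma~\ref{lem:global}. It fails with probability \(O(dL^2e^{-L})=O((dT)^{-7})\).

Write \(E=h(\tilde G-G)\). On \(\mathcal E\), at every time in every epoch,
\begin{gather}
 E\le\sqrt{\frac{H(H+\tilde m)}N}\le\frac H8+\frac{2(H+\tilde m)}N,\label{eq:E1}\\
 m\le2\tilde m+H,\qquad\tilde m\le2dm+H/4,\label{eq:E2}\\
 \Bigl|\sum_t(\hat g^j_{t,i}-\bar g^j_{t,i})\Bigr|\le2L\beta_j+\tfrac12V^j_i,\qquad
 V^j_i\le L\beta_j+2\sum_t\frac{(\bar g^j_{t,i})^2}{\tau_j}.\label{eq:E3}
\end{gather}
Given \(4L/\gamma\le H\), only \eqref{eq:E1} needs an argument. Put
\(m'=\tilde m+4L/\gamma\le\tilde m+H\), so that
\(\sum_t\tilde g_{t,i}^2\le m'/\gamma\). Since \(\tilde m\le T/\gamma\), the value
\(\eta^*=\sqrt{L\gamma/m'}\) lies in \([2^{-L}\gamma,\gamma/2]\). A grid point in
\([\eta^*/2,\eta^*]\) gives \(|\ip{w_i}{\tilde G-G}|\le3\sqrt{Lm'/\gamma}\). Sum over
\(i\), and use \(\gamma=PN/H\) and \(P\ge9d^2L\).

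\subsection{Regret from certificates}

\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
Call the epochs before the one containing round \(n\) \emph{complete}. Put
\[
 B_k=N+X_k,\qquad\delta_k=\ell(u,G_k),\qquad
 \delta=\sum_{k\text{ complete}}\delta_k,\qquad
 \varepsilon=\frac{dL}P=\frac1{C_1\kappa d}.
\]
Sublinearity of \(\ell(u,\cdot)\) gives \(\delta\le\Delta(u)\).

\emph{Regret within an epoch.} By \eqref{eq:E2} and \eqref{eq:certificate},
\(m\le13dH+2X/\lambda\). Hence
\begin{equation}
 dL\gamma m\lesssim QB_k.
 \label{eq:probecost}
\end{equation}
Since \(1/\gamma_0\le N/P\), Lemma~\ref{lem:global} gives
\(\Reg^{(0)}(v)\le Z^{(0)}+CQB_0\) for every \(v\).

Now let \(k\ge1\). For \(x\in\K_j\) we have
\(\ip{x-\bar x}G=\ip{\xi^j(x)}{\sum_tg^j_t}\). Thus \eqref{eq:E3} and
\eqref{eq:certificate} give
\begin{equation}
 \bigl|\ip{x-\bar x}G-\ip{\xi^j(x)}{\hat S^j}\bigr|
 \le2\Bigl(2dL\beta_j+\tfrac12\sum_iV^j_i+\Omega\Bigr)\le8dL\beta_j+3X.
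 \label{eq:estimate}
\end{equation}
For \(v\in\K\), let \(j(v)\) be the largest \(j\le J\) with \(v\in\K_j\). Either
\(\sigma_{j(v)}<2\ell(v,a)\), or \(j(v)=J\) and \(\sigma_J<2N/H\). In both cases,
\begin{equation}
 dL\beta_{j(v)}=\varepsilon\sigma_{j(v)}H\le2\varepsilon\bigl(H\ell(v,a)+N\bigr).
 \label{eq:level}
\end{equation}
Next, \(\E_t\rho_t\le\ip{z_t}{y_t}+2\sum_{j,i}|g^j_{t,i}-\bar g^j_{t,i}|\) and
\(\E_t\ip{x_t}{y_t}\ge\ip{z_t}{y_t}-2dL\gamma h(y_t)\). By \eqref{eq:probecost},
\(\sum_t\E_tU_t\le2\Omega+2dL\gamma m\lesssim QB_k\). Insert this in
\eqref{eq:decomposition}, and use Lemma~\ref{lem:local}, \eqref{eq:estimate}, and
\eqref{eq:level} at scale \(j(v)\). For every \(v\in\K\), we obtain
\begin{equation}
 \Reg^{(k)}(v)\le Z^{(k)}+C\varepsilon H_k\ell(v,a_k)+CQB_k.
 \label{eq:epoch}
\end{equation}

\emph{Comparing actions through a complete epoch.} In a complete epoch,
\(H<T\) and \(h(\tilde G)\ge H\). By \eqref{eq:E1}, \eqref{eq:certificate}, and
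\eqref{eq:lambda}, \(E\le H/4+2X\). So either \(h(G)\ge H/2\) or \(H\le8X\). We claim
that, for all \(x,x'\in\K\) and \(h(b)=1\),
\begin{equation}
 H_k\ell(x',b)\le2H_k\ell(x,b)+2\kappa\max\{\ell(x,G_k),\ell(x',G_k)\}+\kappa B_k.
 \label{eq:transfer}
\end{equation}
If \(h(G)\ge H/2\), apply \eqref{eq:triangle} to the cap in direction \(G/h(G)\) of
depth \(\max\{\ell(x,G),\ell(x',G)\}/h(G)+1/T\). If \(H\le8X\), the left side is at
most \(16X\le\kappa B_k\).

\emph{The next contact pair.} We claim that, for every complete epoch,
\begin{equation}
 \ell(\bar x_{k+1},G_k)\lesssim\delta_k+\varepsilon D_k+\kappa dB_k.
 \label{eq:centre}
\end{equation}
For \(k\ge1\), compare the score of \(x^+\) with that of \(u\) at scale \(j(u)\). By
\eqref{eq:estimate},
\[
 \ell(x^+,G)\le\delta_k+16dL\beta_{j(u)}+6X.
\]
If \(\ip{x^+}G>0\), scaling \(x^+\) up does not increase its shifted loss. Otherwise
\(\ell(\bar x_{k+1},G)\le2h(G)\le2\ell(x^+,G)\). Now \eqref{eq:level} gives
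\eqref{eq:centre}.

For \(k=0\), put \(s=h(\tilde G)\). One round changes \(s\) by at most
\(1/\gamma\le H/4\), so \(H\le s\le5H/4\). We have
\[
 \ell(\bar x_1,G)\le2A_q(T)E^qs^{1-q}+s/T.
\]
For \(E\le s\), this is \eqref{eq:contraction} with \(\alpha=E/s\). For \(E>s\), it
follows from \(\ell(\bar x_1,G)\le2E\). By \eqref{eq:E1}, \eqref{eq:lambda}, and
\(\lambda H_0=N\),
\[
 E^qH^{1-q}\le N^{-q/2}(H+\tilde m)\le\lambda(H+\tilde m)\le7dN+X.
\]
Since \(A_q(T)\le\kappa\) and \(s\le2T\), this proves \eqref{eq:centre} for \(k=0\).

\emph{Summing the gaps.} Apply \eqref{eq:transfer} with \(x=\bar x_{k+1}\),
\(x'=u\), and \(b=a_{k+1}\). Since \(\ell(\bar x_{k+1},a_{k+1})=0\) and
\(H_{k+1}=2H_k\), inequality \eqref{eq:centre} gives
\[
 D_{k+1}\lesssim\kappa\delta_k+\kappa\varepsilon D_k+\kappa^2dB_k.
\]
We have \(\kappa\varepsilon\le1/C_1\). For large \(C_1\), summing over \(k\) and
absorbing the middle term yields
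\begin{equation}
 \sum_kD_k\lesssim\kappa\delta+\kappa^2dB.
 \label{eq:sumD}
\end{equation}
This implies the second claim of the proposition.

\emph{Cancellation.} For a complete epoch, let \(u_k\) maximise \(\ip\cdot{G_k}\)
over \(\K\). Then
\[
 \Reg^{(k)}(u)=\Reg^{(k)}(u_k)-\delta_k.
\]
For \(k\ge1\), \eqref{eq:transfer} with \(x=u\), \(x'=u_k\), and \(b=a_k\) gives
\(H_k\ell(u_k,a_k)\le2D_k+2\kappa\delta_k+\kappa B_k\). Use \eqref{eq:epoch}, or the
bound for epoch \(0\), with \(v=u_k\) in complete epochs and \(v=u\) in the last one.
Together with \eqref{eq:sumD} and \(\varepsilon\kappa^2d\le Q\), this gives
\[
 \sum_{t\le n}\ip{u-x_t}{y_t}\le Z_n+(C\kappa\varepsilon-1)\delta+CQB.
\]
The coefficient of \(\delta\) is negative for large \(C_1\).
\end{proof}

\subsection{Excess against the slack}
\label{app:excess}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
Let \(\Delta^{(k)}\) be the sum of \(\ell(u,y_t)\) over epoch \(k\).

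\emph{Total norm.} We always have \(h(G)\le5H/4+E\). If \(H<T\), this follows from
the stopping rule, and otherwise from \(h(G)\le T\). Since
\(m=\ip uG+\Delta^{(k)}\), inequalities \eqref{eq:E1} and \eqref{eq:E2} give
\[
 m\le\tfrac{11}8H+\frac{5H/2+4dm}N+\Delta^{(k)}.
\]
As \(N\ge100d\), it follows that
\begin{equation}
 m\le\tfrac32(H+\Delta^{(k)}),\qquad\tilde m\le5dH+3d\Delta^{(k)}.
 \label{eq:mass}
\end{equation}

\emph{One measurement.} Let \(k\ge1\), and write \(g=g^j_{t,i}\) and
\(l_t=\ell(\bar x,y_t)\le2\). By \eqref{eq:depth}, Lemma~\ref{lem:cap} applies to
\(\K_j\), and leaves two cases. In the first, \(|g|\le\kappa\sigma_jh(y_t)\le\tau_j\),
so there is no clipping and \(g^2/\tau_j\le\kappa^2\sigma_jh(y_t)/N\). In the second,
\(|g|\le(\kappa\sigma_j)^{1-1/q}l_t^{1/q}\). Then \(\phi=\min\{|g|,g^2/\tau_j\}\)
satisfies both
\begin{align*}
 \phi&\le|g|^q/\tau_j^{q-1}\le\kappa N^{1-q}l_t,\\
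 \phi&\le g^2/\tau_j\le2\kappa\,\sigma_j^{1-2/q}\,l_t/N
 \le4\kappa N^{-1}(T/N)^{2/q-1}l_t,
\end{align*}
where the last step uses \eqref{eq:depth}. Hence \(\phi\le4\kappa\lambda l_t\). In
either case, deterministically,
\begin{align}
 |g|\,\one\{|g|>\tau_j\}&\le4\kappa\lambda l_t\le8\kappa\lambda,\label{eq:bias}\\
 \bar g^2/\tau_j&\le\kappa^2\sigma_jh(y_t)/N+4\kappa\lambda l_t.\label{eq:variance}
\end{align}

\emph{One epoch.} Both \(u\) and \(\bar x\) lie in the cap in direction \(a\) of depth
\(\ell(u,a)+1/T\). By \eqref{eq:triangle}, \eqref{eq:mass}, and \(m\le T\),
\[
 \sum_tl_t\le2\Delta^{(k)}+\kappa\bigl(\ell(u,a)+1/T\bigr)m
 \lesssim\kappa(1+\Delta^{(k)}+D_k).
\]
Since \(N\ge2\kappa^2P\), inequality \eqref{eq:mass} also gives
\(\kappa^2\sigma_jm/N\le\beta_j+3\kappa^2\lambda\Delta^{(k)}\). Hence \eqref{eq:E3}
and \eqref{eq:variance} yield
\[
 V^j_i\le3L\beta_j+C\kappa^2\lambda(1+\Delta^{(k)}+D_k).
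\]
There are at most \(dL\) pairs \((j,i)\). With \eqref{eq:mass} and \eqref{eq:bias},
we conclude that
\[
 X_k^\circ\lesssim dL\kappa^2\lambda(1+\Delta^{(k)}+D_k).
\]
By \eqref{eq:mass}, this also holds for \(k=0\).

\emph{Conclusion.} Sum over \(k\), and apply the second claim of
Proposition~\ref{prop:certificate} with \(X_k=X_k^\circ\):
\[
 \sum_kX_k^\circ\lesssim dL\kappa^3\lambda\Delta(u)
 +d^2L\kappa^4\lambda\Bigl(LN+\sum_kX_k^\circ\Bigr).
\]
By \eqref{eq:lambda}, \(d^2L\kappa^4\lambda\le1/C_1\). For large \(C_1\), the last sum
is absorbed by the left side.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\subsection{The two-point construction}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
\emph{Slack.} The function \(t\mapsto\ell(x_0,a+tz)=h(a+tz)-1\) is convex and
nonnegative, vanishes at zero, and is at most \(|t|/8\). Hence
\(\Upsilon\le\nu/4\le1/64\). Since \(\E_\pm[s\zeta]\le\nu\),
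\[
 \E_\pm\ell(x_0,y)\le\tfrac14\ell(x_0,a-\nu z)+\tfrac\nu2\ell(x_0,a+(1-\nu)z)\le\Upsilon.
\]

\emph{Information.} We bound relative entropy by the \(\chi^2\) divergence. The
conditional means of \(\zeta\) are at most \(1/2\). Revealing \((s,\zeta)\) therefore
shows that, for every \(x\),
\[
 I(x)\le\int_{1/4}^{3/4}\frac{(8\alpha\omega(s))^2}{2\nu\omega(s)}\,ds
 \lesssim\frac{\alpha^2}\nu.
\]
Now suppose \(\ell(x,a)\le1/4\). Then \(b=\ip x{a-\nu z}\ge1/2\), and
\(\varrho=\ip xz/b\) satisfies \(|\varrho|\le2|\ip xz|\le1/4\). The rescaled
observation \(2\ip xy/b=s(1+\zeta\varrho)\) lies in \([0,1]\), because \(\zeta=1\)
forces \(s\le3/4\). Its density at \(v\in[0,1]\) is
\[
 1+4(\nu\pm\alpha)\Bigl[\frac{\omega(v/(1+\varrho))}{1+\varrho}-\omega(v)\Bigr]\ge\frac12.
\]
The bracket is \(O(|\varrho|)\), since \(\omega\) is bounded and Lipschitz. Hence
\(I(x)\lesssim\alpha^2\varrho^2\lesssim\alpha^2\ip xz^2\).
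\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
We may assume \(\Gamma>0\), which implies \(\Upsilon>0\).

\emph{Enforcing the budget.} Put \(n=\min\{T,\lfloor\Delta/(16\Upsilon)\rfloor\}\), so
that \(n\gtrsim\min\{T,\Delta/\Upsilon\}\). Draw \(y_1,\ldots,y_n\) independently from
\(\mathbb P_\pm\). The adversary plays these vectors, and plays zeros after round
\(n\) or after the first round at which \(\sum_t\ell(x_0,y_t)>\Delta/2\). The slack is
then at most \(\Delta/2+2\le\Delta\). Let \(F\) be the event that the threshold is never
crossed. By Markov's inequality, \(\mathbb P_\pm(F)\ge7/8\).

Let \(x_t\) denote the learner's actions on the untruncated sequence. They are its
true actions up to the truncation. Whether round \(t\) is truncated depends only on
earlier rounds. Comparing with a maximiser of \(\ip\cdot{a\pm\alpha z}\) and using
\(R_\pm\ge0\) therefore gives
\begin{equation}
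 \E_\pm\Reg_T\ge\tfrac14\,\E_\pm\Bigl[\one_F\sum_{t\le n}R_\pm(x_t)\Bigr].
 \label{eq:truncation}
\end{equation}

\emph{Stopping before the laws separate.} Put \(S=\min\{n\Gamma,M/8\}\). Let \(\tau\) be
the first round with \(\sum_{t\le\tau}(R_++R_-)(x_t)\ge S\). By \eqref{eq:gap},
\(\tau\le n\). Consider the record of the learner's random seed and its observations
before round \(\tau\). This record determines \(\tau\) and \(x_1,\ldots,x_\tau\). By
the chain rule, its two laws have relative entropy
\[
 \E_-\sum_{t<\tau}I(x_t)\le S/M\le1/8.
\]
By Pinsker's inequality, their total variation distance is at most \(1/4\). The
events \(F_\pm=\{\sum_{t\le\tau}R_\pm(x_t)\ge S/2\}\) depend only on the record, and
at least one of them occurs. Hence \(\mathbb P_+(F_+)+\mathbb P_-(F_-)\ge3/4\). By
\eqref{eq:truncation}, the two expected regrets sum to at least
\((S/8)(3/4-1/4)=S/16\).
\end{proof}

\subsection{Necessity of contraction}

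\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bound follows from Theorem~\ref{thm:upper}(a). For the lower bound, put
\(A=A_q(T)/2\). By \eqref{eq:signs}, we may assume \(A\ge512\). There are then a
contact pair \((x_0,a)\), a vector \(y_0\) with \(h(y_0)\le1\), and
\(\alpha_0\in(0,1]\) such that
\begin{equation}
 \ell(x_0,a+\alpha_0y_0)>A\alpha_0^q\,\ell(x_0,y_0)+1/T.
 \label{eq:violation}
\end{equation}
By \eqref{eq:trivial}, the left side is at most
\(\alpha_0\ell(x_0,y_0)\le2\alpha_0\). Hence \(\alpha_0^{1-q}>A\) and
\(1/(2T)<\alpha_0<1/512\).

\emph{The instance.} Put \(t=\ip{x_0}{y_0}\), \(z=(y_0-ta)/16\), and
\(\alpha=\nu=32\alpha_0\). These meet the requirements of Section~\ref{sec:lower}.
We have
\[
 16(a+z)=(16-t)a+y_0,\qquad a+\alpha_0y_0=(1+\alpha_0t)a+\tfrac\alpha2z.
\]
Adding a nonnegative multiple of \(a\) does not increase \(\ell(x_0,\cdot)\), and
\(1+\alpha_0t\ge1/2\). Therefore
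\[
 \ell(x_0,a+z)\le\tfrac1{16}\ell(x_0,y_0),\qquad
 \ell(x_0,a+\alpha_0y_0)\le\tfrac12R_+(x_0)\le\Gamma.
\]
With \eqref{eq:violation}, these give \(\Gamma\ge1/T\) and
\[
 \Upsilon\le\Gamma+2\alpha_0\ell(x_0,y_0)\le3\Gamma\alpha_0^{1-q}/A.
\]

\emph{The bound.} By Lemma~\ref{lem:info} and \eqref{eq:gap},
\(I\lesssim\alpha(R_++R_-)\), so we may take \(M=c/\alpha_0\). Choose
\(\Delta=4\alpha_0^{-q}/A\ge4\). Then \(\Gamma\Delta/\Upsilon\ge1/\alpha_0\) and
\(\Gamma T^2\ge T\ge1/(2\alpha_0)\). Lemma~\ref{lem:twopoint} at horizon \(T^2\) gives
\[
 \Val_\K(T^2,\Delta)\gtrsim1/\alpha_0=(A\Delta/4)^{1/q}.\qedhere
\]
\end{proof}

\subsection{Rates on \texorpdfstring{\(\ell_p\)}{lp} balls}

Let \(p\ge2\) and \(r=p/(p-1)\). Take \(x_0=a=e_1\) and \(z=\vartheta e_2/8\), where
\(0<\vartheta\le1\). Since \((1+|t|^r)^{1/r}-1\asymp|t|^r\) for \(|t|\le1\),
\[
 \Gamma\asymp(\alpha\vartheta)^r,\qquad\Upsilon\lesssim\nu\vartheta^r.
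\]
For \(x\in B_p^d\), we have \(|\ip x{e_2}|^p\le1-|\ip x{e_1}|^p\le p\,\ell(x,a)\).
As \(p^{2/p}\) is bounded and \(2/r=2-2/p\),
\[
 \alpha^2\ip xz^2\lesssim\Gamma^{2-2/p}\ell(x,a)^{2/p}\le\Gamma\bigl(\Gamma+\ell(x,a)\bigr).
\]
Lemma~\ref{lem:info} thus gives
\begin{equation}
 I(x)\lesssim\Gamma\bigl(\Gamma+\ell(x,a)\bigr)+\frac{\alpha^2}\nu\one\{\ell(x,a)>1/4\}.
 \label{eq:lpinfo}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The upper bound combines Theorem~\ref{thm:upper}(a) with
Proposition~\ref{prop:examples}(a). If \(p\le2\) or \(\Delta<4\), the lower bound
follows from \eqref{eq:signs}.

Otherwise \(q=r\). Put \(T'=\min\{T,\Delta^{1+1/r}\}\) and \(W=W_r(T',\Delta)\). Then
\(W=W_r(T,\Delta)\), since both equal \(\Delta^{1/r}\) when \(T'<T\). Choose
\[
 \vartheta=1,\qquad\nu=\frac\Delta{16T'},\qquad\alpha=\frac1{16}\Bigl(\frac W{T'}\Bigr)^{1/r}.
\]
We have \(\nu\le1/16\). Also \(\alpha\le\nu\), because
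\(W\le\Delta^{1/r}\le\Delta^r(T')^{1-r}\). Since \(\Gamma\asymp W/T'\) and
\(\Upsilon\lesssim\Delta/T'\), both \(\Gamma T\) and \(\Gamma\Delta/\Upsilon\) are at
least \(cW\). By \eqref{eq:gap} and \eqref{eq:lpinfo}, we may take
\(M=c\min\{1/\Gamma,\nu/\alpha^2\}\). The third and second branches of \(W_r\) give,
respectively,
\[
 \frac1\Gamma\asymp\frac{T'}W\ge W,\qquad
 \frac\nu{\alpha^2}\asymp\frac{\Delta\,(T')^{2/r-1}}{W^{2/r}}\ge W.
\]
Lemma~\ref{lem:twopoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{(a)} Take \(\alpha=\nu=c_0/N\), for a small absolute constant \(c_0\), and
\(\vartheta^r=SN^r/T\le\Delta N/T\le1\). Then
\[
 T\Gamma\asymp c_0^rS,\qquad T\Upsilon\lesssim c_0\Delta,\qquad T\Gamma^2\lesssim c_0^2.
\]
We have \(\Delta\ge S\ge4\). For small \(c_0\), the truncation in the proof of
Lemma~\ref{lem:twopoint} therefore applies with \(n=T\).

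Writing \(2(a-\alpha z)=a+(a-2\alpha z)\) and using \(h(a-\alpha z)\ge1\) gives
\[
 \ell(x,a)\le2R_-(x)+\bigl[h(a-2\alpha z)-1\bigr].
\]
The bracket is at most \(\min\{1/8,C\Gamma\}\). In particular, \(\ell(x,a)>1/4\)
implies \(R_-(x)>1/16\). Since \(\Gamma\lesssim\alpha\), inequality \eqref{eq:lpinfo}
gives
\[
 I(x)\lesssim\Gamma^2+\alpha R_-(x).
\]
Under \(\mathbb P_-\), all gains lie on one ray, so the slack is zero. The hypothesis
gives \(\E_-\sum_{t\le T}R_-(x_t)\le4N\). The relative entropy between the two
untruncated records is therefore \(O(c_0)\). For small \(c_0\), their total variation
distance is at most \(1/4\).

If \(S\ge CN\) with \(C\) large, Markov's inequality shows that
\(\sum_tR_-(x_t)\le T\Gamma/2\) with probability at least \(7/8\) under
\(\mathbb P_-\). Under \(\mathbb P_+\), this event and \(F\) occur together with
probability at least \(7/8-1/4-1/8=1/2\). When they do, \eqref{eq:gap} gives
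\(\sum_tR_+(x_t)\ge T\Gamma/2\). By \eqref{eq:truncation},
\(\E_+\Reg_T\ge T\Gamma/16\ge cS\). The adversary is oblivious, so some deterministic
sequence attains this bound.

\emph{(b)} Put \(K=(C_3B)^p\) with \(C_3\) a large absolute constant, and suppose that
\(KN<T^{1/(r+1)}\). Take \(\Delta=KN^r\). Then \(\Delta\le T/N\) and
\(S=KN\ge CN\). Part (a) and the assumed guarantee give
\[
 cKN\le N+BK^{1/r}N\le2BK^{1/r}N=2KN/C_3,
\]
which is false for large \(C_3\).
\end{proof}

\end{document}
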